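# Is the Approximate Fisher Influence Function an Influence Function? Sharp Limits over All Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximate Fisher influence function (AFIF) predicts the effect of deleting a training point, with a Fisher matrix in place of the Hessian. In nonlinear models it differs from the influence function of the empirical risk minimizer. We ask whether it is the influence function of some other learning algorithm.

In a smooth, well-specified model of fixed dimension with statistical curvature $\gamma>0$, it is not. For every consistent algorithm, the mean squared error of the AFIF is at least $(\gamma^2/2-o(1))/n^3$. On average over the parameter this bound doubles, and maximum likelihood attains it. Both constants are sharp.

Typical errors behave differently. A perturbation of size $1/n$ of the maximum likelihood estimator lowers the error on most deletions from $n^{-3/2}$ to the Hessian rate $n^{-2}$. The exceptions obey an optimal square-root law, which determines the best $L^p$ rate for every $p>0$. For a fixed dataset and a model of any size, we also characterize when the damped AFIF is exactly the derivative of an estimator.

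## 1 Introduction

Data attribution, approximate cross-validation and unlearning all predict what an algorithm would have returned without one of its training points. The classical prediction applies the inverse Hessian to that point's gradient [2, 3]. This is the derivative of the empirical risk minimizer with respect to the point's weight. It estimates a change of order $1/n$ with an error of order $n^{-2}$.

Lev and Wilson [1] replace the Hessian by an approximate Fisher information matrix (FIM), which is cheaper and positive semidefinite. The two matrices agree in canonical generalized linear models. Elsewhere the AFIF need not be the derivative of the minimizer, and existing analyses bound the mismatch. However, many estimators are statistically as good as the minimizer, and one of them might suit the AFIF better.

> Is there a learning algorithm whose influence function is the AFIF? If not, how close can one come?

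We give three answers.

- **A sharp mean-square limit.** Statistical curvature forces an error of order $n^{-3/2}$ on every consistent algorithm, including discontinuous, order-dependent and randomized ones. We find the exact constants (Theorem 1).
- **A square-root law.** One efficient estimator has error at most $t/n^2$ outside an event of probability $O(t^{-1/2})$, for all $1\le t\le n$. A matching lower bound gives every optimal $L^p$ rate, with transitions at $p=1/2$ and $p=1$ (Theorem 2).
- **An exact criterion.** On a fixed dataset, the AFIF is a derivative precisely when the gradient flows of the individual predictions fit together into a single map. The resulting estimator carries a mirror-descent penalty in place of weight decay (Theorem 3).

**Notation.** Norms are Euclidean or operator norms, and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. We write $X=O_L(a_n)$ if $\|X\|_{L^q}=O(a_n)$ for every finite $q$. The derivative of $M(\theta)$ in direction $u$ is $\partial M[u]$. The positive constants $c,C$ may depend on the model and the true parameter, but not on $n$ or the algorithm.

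## 2 Problem Statement

Let $z=(x,y)$ and $\ell(z,\theta)=-\log P(y\mid f(x;\theta))$, where $\theta$ lies in a closed ball $\Theta\subset\mathbb R^d$. With the law of $x$ fixed, $z$ has a law $P_\theta$ with density $p_\theta=\exp(-\ell)$ relative to a fixed measure $\nu$. The dataset $\mathcal D=(z_1,\dots,z_n)$ is i.i.d. from $P_{\theta_*}$, where $\theta_*$ is an interior point of $\Theta$.

Write $g=\nabla_\theta\ell$, $h=\nabla^2_\theta\ell$ and $\mathcal I(\theta)=\mathbb E_\theta gg^\top$. The approximate FIM of [1] averages the matrices
$$a(z,\theta)=\mathbb E_{y'\sim P(\cdot\mid f(x;\theta))}\big[g((x,y'),\theta)\,g((x,y'),\theta)^\top\big].$$
Our statistical results allow any symmetric $a$ satisfying the assumptions below. In particular they cover the empirical FIM, $a=gg^\top$.

Put $r=h-a$. Let $F(\theta)$, $H(\theta)$ and $R(\theta)$ be the averages of $a$, $h$ and $r$ over $\mathcal D$. A subscript $-i$ drops the $i$th term and keeps the factor $1/n$. We read $F^{-1}$ as zero if $F$ has an eigenvalue below $1/n$. The maximum likelihood estimator (MLE) is $\hat\theta$.

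### 2.1 Learning Algorithms

An *algorithm* consists, for each $n$, of measurable $\Theta$-valued maps
$$A(\mathcal D,\omega),\quad A_{-1}(\mathcal D,\omega),\ \dots,\ A_{-n}(\mathcal D,\omega).$$
Here $\omega$ is an independent random seed, and the retrained model $A_{-i}$ does not depend on $z_i$. The algorithm is *consistent at* $\theta_*$ if $A\to\theta_*$ in probability.

The error of the AFIF, evaluated at the algorithm's own output, is
$$e_i=A_{-i}-A-\tfrac1n F(A)^{-1}g(z_i,A).\tag{1}$$
Let $e=e_\iota$ for an independent uniform index $\iota$, and define the normalized risk
$$\mathcal R_n(A,\theta_*)=n^3\,\mathbb E\big[e^\top\mathcal I(\theta_*)\,e\big].$$

## 3 Curvature and the Rounded Estimator

From now on, an omitted parameter is $\theta_*$. Define
$$v(z)=\mathcal I^{-1}g(z),\qquad \Gamma[u]=\mathbb E\big[r(z)\langle g(z),u\rangle\big],\qquad r^\perp(z)=r(z)-\Gamma[v(z)].$$
The entries of $r^\perp$ are centered and uncorrelated with the score. The *curvature* $\gamma$ is given by
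$$\gamma^2(\theta_*)=\mathbb E\operatorname{tr}\big(\mathcal I^{-1}r^\perp(z)\,\mathcal I^{-1}r^\perp(z)\big).$$
For the approximate FIM in a one-parameter model without covariates, this is Efron's statistical curvature [8].

We now define an estimator adapted to the AFIF. Let
$$B=F(\hat\theta)^{-1}R(\hat\theta),\qquad L=\lfloor\tfrac12\log_2 n\rfloor,\qquad \tau_k=2^k/n.$$
Draw $\omega$ uniformly from $[0,\tau_L)^{d+d^2}$. For $0\le k\le L$, round $(\hat\theta,B)$ down coordinatewise to the grid $\omega+\tau_k\mathbb Z^{d+d^2}$, and call the result $([\hat\theta]_k,[B]_k)$. Set $[B]_{L+1}=0$. The *rounded estimator* is
$$A^{\rm rd}=\hat\theta+\sum_{k=0}^{L}\big([B]_k-[B]_{k+1}\big)\big(\hat\theta-[\hat\theta]_k\big),\tag{2}$$
projected onto $\Theta$ if necessary. Retraining applies the same formula and seed to $(\hat\theta_{-i},B_{-i})$.

If a deletion moves the MLE by $\delta$, the AFIF predicts approximately $\delta+B\delta$. The levels whose roundings do not change telescope in (2) and supply the missing term $B\delta$.

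## 4 Theoretical Analysis

### 4.1 Related Work

Theorems 1 and 2 use the following regularity conditions.

**Assumption 1 (Smoothness).** Near $\Theta$, the map $\ell(z,\cdot)$ is $C^4$ and $a(z,\cdot)$ is $C^2$. A function $b(z)\ge1$ bounds, on $\Theta$, the derivatives of $\ell$ of orders 1 to 4 and those of $a$ of orders 0 to 2. Moreover, $\int b^q\sup_\theta p_\theta\,d\nu<\infty$ for every $q$.

**Assumption 2 (Nondegeneracy).** The map $\theta\mapsto P_\theta$ is injective, and $\mathbb E_\theta a(z,\theta)=\mathcal I(\theta)$. For some $\mu>0$, we have $\mathbb E_{\theta'}a(z,\theta)\succeq\mu\,\mathrm{Id}$ for all $\theta,\theta'\in\Theta$.

Consider a smooth network with bounded inputs and squared or cross-entropy loss. Both FIMs satisfy these conditions on a small ball around any parameter with nonsingular $\mathcal I$.

**Accuracy for a fixed estimator.** Hessian-based influence has well-developed guarantees [3]. Rubinstein and Hopkins [4] give nearly matching bounds for logistic regression, where $F=H$. The AFIF bound in [1, Lemma 1] has a term proportional to the training residuals. With noisy labels and nonlinear $f$, that term is at least of the order of the influence itself. Hong et al. [7] measure the cost of curvature approximations experimentally.

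**Other interpretations.** Bae et al. [5] show that Gauss–Newton influence linearizes their proximal Bregman response function. That objective is built from the full-data fit, so it still depends on the deleted point and is not retraining in our sense. Mlodozeniec et al. [6] interpret influence as a map between distributions of trained models. Corollary 1 covers this interpretation. We know of no earlier lower bound for Fisher influence that holds over all learning algorithms.

**Borrowed ideas.** Efron and Hinkley [9] showed that $\gamma$ governs the fluctuations of observed information about expected information. Theorem 1(c) is a routine extension of their calculation. Curvature also appears in second-order efficiency [8, 10], which concerns different criteria and smooth estimators.

The integration by parts in Theorem 1(b) comes from the van Trees inequality [11]. Construction (2) is inspired by Alberti's theorem that a vector field agrees with a gradient off a small set [12]. It also draws on hierarchical networks in branched transport, where the threshold $1/2$ appears [13, 14]. The link between commuting gradient flows and mirror descent, used in Theorem 3, is due to Li et al. [15].

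### 4.2 The Mean-Square Limit

Define
$$U_i=r^\perp(z_i)\sum_{j\ne i}v(z_j),\qquad V_i=\sum_{j\ne i}r^\perp(z_j)\,v(z_i).$$
Our main lemma identifies a correlation that is nearly the same for all accurate algorithms.

**Lemma 1.** Under Assumptions 1 and 2, every algorithm satisfies
$$\Big|\sum_{i=1}^n\mathbb E\langle U_i-V_i,e_i\rangle-\gamma^2\Big|\le C\big(n\|e\|_{L^2}+\|A-\theta_*\|_{L^2}+n^{-1/2}\big).$$

*Proof sketch.* The vectors $U_i-V_i$ sum to zero, and each is centered in $z_i$. They are therefore orthogonal to every true leave-one-out difference. Their pairing with the AFIF produces the curvature. See Appendix B. ∎

**Theorem 1.** Suppose Assumptions 1 and 2 hold.

(a) Every algorithm consistent at $\theta_*$ satisfies
$$\liminf_n\mathcal R_n(A,\theta_*)\ge\tfrac12\gamma^2(\theta_*).$$
A consistent algorithm tuned to $\theta_*$ attains this bound.

(b) Let $\rho=\chi^2$ be a probability density, where $\chi$ is $C^1$ with compact support in the interior of $\Theta$. Every algorithm consistent on that support satisfies
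$$\liminf_n\int\mathcal R_n(A,\theta)\rho(\theta)\,d\theta\ge\int\gamma^2(\theta)\rho(\theta)\,d\theta.$$

(c) For the MLE, $\mathcal R_n\to\gamma^2$ uniformly on compact subsets of the interior, so it attains (b). Its error is $O_L(n^{-3/2})$, and is $O_L(n^{-2})$ if $\gamma(\theta_*)=0$.

*Proof sketch.* Apply Cauchy–Schwarz to Lemma 1. The vectors $U_i$ and $V_i$ are orthogonal and have equal norms. Averaging over $\theta$ removes $U_i$, which doubles the bound. See Appendix C. ∎

Thus even knowledge of the true parameter can only halve the mean squared error of the MLE.

**Corollary 1 (Distributional attribution).** The lower bounds in Theorem 1 remain valid if $(A,A_{-1},\dots,A_{-n})$ is drawn from any Markov kernel given $\mathcal D$, provided the marginal law of each $A_{-i}$ does not depend on $z_i$.

In other words, no coupling of the training and retraining runs avoids the bounds.

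### 4.3 The Square-Root Law

We return to a shared seed. Although no algorithm can remove the error, an algorithm can concentrate it on rare deletions.

**Theorem 2.** Suppose Assumptions 1 and 2 hold.

(a) The rounded estimator satisfies $A^{\rm rd}-\hat\theta=O_L(1/n)$. For all $1\le t\le n$, its error satisfies
$$\mathbb P(n^2\|e\|>t)\le Ct^{-1/2},\qquad \mathbb E\min(n^2\|e\|,t)\le C\sqrt t.$$

(b) Suppose $\gamma(\theta_*)>0$. For every algorithm consistent at $\theta_*$, all sufficiently large $n$, and all $1\le t\le n$,
$$\mathbb E\min(n^2\|e\|,t)\ge c\sqrt t.$$

*Proof sketch.* A deletion crosses a level-$k$ grid boundary with probability about $2^{-k}$, at a cost of about $4^k/n^2$. For the lower bound, we make $4m$ replacements that return the dataset to its initial state. Every algorithm returns to its initial output. The AFIF predictions fail to close up, by an amount of order $m^2/n^2$. See Appendix D. ∎

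**Corollary 2 (All $L^p$ rates).** Suppose $\gamma(\theta_*)>0$. The optimal order of $\|e\|_{L^p}$ among consistent algorithms is as follows.

| Range | Optimal order | Attained by |
|---|---|---|
| $0<p<1/2$ | $n^{-2}$ | rounded estimator |
| $p=1/2$ | $n^{-2}\log^2 n$ | rounded estimator |
| $1/2<p<1$ | $n^{-1-1/(2p)}$ | rounded estimator |
| $1\le p<\infty$ | $n^{-3/2}$ | MLE |

**Remark 1.** Using $F_{-i}$ in (1), or adding damping of order $1/n$, changes $e_i$ by $O_L(n^{-2})$. Both theorems therefore hold for these variants.

### 4.4 Exact Realization on a Fixed Dataset

Now fix the data, drop Assumptions 1 and 2, and allow any $n$ and $d$. Suppose $\ell(z_i,\theta)=l_i(f_i(\theta))$, where $l_i$ is convex and $C^2$, and $f_i=f(x_i;\cdot)$ is scalar and $C^2$ near a point $\theta^\circ$. For weights $w$, the approximate FIM is
$$F_w=\frac1n\sum_iw_i\,l_i''(f_i)\,\nabla f_i\nabla f_i^\top.$$
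Fix a damping or weight-decay parameter $\lambda>0$. A $C^1$ map $\theta(w)$, defined near $w=\mathbf 1$, *realizes* the AFIF if
$$\frac{\partial\theta}{\partial w_i}=-\frac1n\big(F_w(\theta)+\lambda\,\mathrm{Id}\big)^{-1}g(z_i,\theta)\quad\text{for all }i\text{ and }w.\tag{3}$$

**Theorem 3.** Suppose $\xi_i^\circ=-l_i'(f_i(\theta^\circ))/(n\lambda)$ is nonzero for every $i$. A realization with $\theta(\mathbf 1)=\theta^\circ$ exists if and only if the system
$$\partial\sigma/\partial\xi_i=\nabla f_i(\sigma)\quad(1\le i\le n),\qquad\sigma(\xi^\circ)=\theta^\circ\tag{4}$$
has a $C^1$ solution near $\xi^\circ$. The identities
$$\nabla^2f_i\,\nabla f_j=\nabla^2f_j\,\nabla f_i\quad\text{for all }i,j\tag{5}$$
are necessary at $\theta^\circ$, and are sufficient if they hold near $\theta^\circ$.

When a realization exists, $(f_i\circ\sigma)_i=\nabla\Phi$ for a convex function $\Phi$ on a ball. The fitted values then minimize $\frac1n\sum_iw_il_i(u_i)+\lambda\Phi^*(u)$, where $\Phi^*$ is the convex conjugate.

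*Proof sketch.* Use the weighted residuals as coordinates. This turns (3) into (4). See Appendix E. ∎

## 5 Examples

### 5.1 Tanh Networks Are Curved

Take $f(x;\theta)=\sum_kc_k\tanh(W_k^\top x+t_k)$ with squared or logistic loss. Suppose the support of $x$ is compact and has nonempty interior. Then the approximate FIM has $\gamma>0$ wherever $\mathcal I$ is nonsingular.

To see this, note that $r=l'\nabla^2f$ and $g=l'\nabla f$. If $\gamma=0$, then $\partial_{t_1}^2f$ is a linear combination of the first derivatives of $f$ on the support. By analyticity, the same holds for all $x$. Nonsingularity forces $c_1\neq0$ and $W_1\ne0$.

Restrict to a line on which $W_1^\top x$ varies, and continue to complex arguments. Then $\partial_{t_1}^2f$ has a triple pole, while every first derivative has poles of order at most two. This is a contradiction.

### 5.2 Choosing a Fisher Matrix

The empirical FIM is often considered the weaker substitute for the Hessian [16]. Theorem 1 reduces the comparison to two curvatures, $\gamma_{\rm AF}$ for the approximate FIM and $\gamma_{\rm EF}$ for the empirical one.

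For $y=f(x;\theta)+\varepsilon$ with standard Gaussian noise,
$$r_{\rm AF}=-\varepsilon\nabla^2f,\qquad r_{\rm EF}=r_{\rm AF}+(1-\varepsilon^2)\nabla f\nabla f^\top.$$
The last term is orthogonal to $\varepsilon$ times any function of $x$. By Jensen's inequality,
$$\gamma_{\rm EF}^2=\gamma_{\rm AF}^2+2\,\mathbb E(\nabla f^\top\mathcal I^{-1}\nabla f)^2\ge\gamma_{\rm AF}^2+2d^2.$$

In classification the order can reverse. Let $P(y=1\mid x)=\theta x$, bounded away from 0 and 1, with $x$ scalar and nonconstant. Then $r_{\rm EF}=-\partial_\theta^2p_\theta/p_\theta=0$. For the logit $f$, the ratio $f''/f'=x/(1-\theta x)-1/\theta$ varies with $x$, so $\gamma_{\rm AF}>0$.

### 5.3 Models of Arbitrary Size

Let $f=\sum_kc_k(W_k^\top x)_+$, with no zero preactivations or residuals at $\theta^\circ$. Suppose neuron $k$ is active on two linearly independent inputs $x_i,x_j$. The $W_k$ block of (5) reads $(W_k^\top x_j)x_i=(W_k^\top x_i)x_j$, which is false. No estimator through $\theta^\circ$ realizes the AFIF, whatever the width or the damping.

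In contrast, for $f=\langle x,\theta\odot\theta\rangle$, system (4) is solved by
$$\sigma(\xi)=\theta^\circ\odot\exp\Big(2\sum_i(\xi_i-\xi_i^\circ)x_i\Big).$$
Put $\beta=\theta\odot\theta$. On the support of $\theta^\circ$, we get $\log\beta=\zeta+4\sum_i\xi_ix_i$ for a constant vector $\zeta$, where $\xi_i=-w_il_i'/(n\lambda)$. This is the optimality condition for the penalty $\frac\lambda4\sum_k\beta_k(\log\beta_k-1-\zeta_k)$.

Weight decay in this model is the Lasso penalty $\frac\lambda2\|\beta\|_1$. The AFIF is instead the exact influence function of an entropy-penalized estimator.

## 6 Concluding Remarks

In curved models, changing the training algorithm cannot improve the $n^{-3/2}$ root-mean-square error of Fisher influence. It can improve the typical error to $n^{-2}$, and the square-root law describes the cost in rare large errors.

The statistical results assume fixed dimension, correct specification and nonsingular information. The rounded estimator uses a Hessian during training, so it shows what is attainable and is not proposed as a faster method. Growing dimension and a Hessian-free construction remain open.

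## Appendix A: Preliminary Estimates

The estimates in Appendices A–C are uniform for $\theta_*$ in compact subsets of the interior. Write $b_i=b(z_i)$. Call an event *negligible* if its probability is $O(n^{-q})$ for every $q$. Since $\|e_i\|\le C+b_i$, negligible events do not affect our moment estimates.

Differentiating $\mathbb E_\theta r(z,\theta)=0$ under the integral gives
$$\mathbb E\,\partial r(z)[u]=\Gamma[u].\tag{6}$$
Independence, the identity $\mathbb Evv^\top=\mathcal I^{-1}$, and the orthogonality of $r^\perp$ and $v$ give
$$\mathbb E\,U_i^\top\mathcal I^{-1}U_i=\mathbb E\,V_i^\top\mathcal I^{-1}V_i=(n-1)\gamma^2,\qquad\mathbb E\,U_i^\top\mathcal I^{-1}V_i=0.\tag{7}$$

Fix a sufficiently small closed ball $\Theta_0$ around $\theta_*$ in the interior of $\Theta$. Let $\mathcal G$ be the event that:

- $\frac1n\sum_jb_j\le C$ and $\max_jb_j\le n^{1/4}$;
- $F$ and all $F_{-i}$ are at least $\frac\mu2\mathrm{Id}$ on $\Theta$;
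- $H$ and all $H_{-i}$ are at least $\frac\mu2\mathrm{Id}$ on $\Theta_0$;
- $\hat\theta$ and all $\hat\theta_{-i}$ lie in $\Theta_0$.

The complement of $\mathcal G$ is negligible. Indeed, a centered i.i.d. average with all moments finite is $O_L(n^{-1/2})$. The averages of $a$, $h$ and $\ell(\cdot,\theta)-\ell(\cdot,\theta_*)$ are Lipschitz with constant $\frac1n\sum_jb_j$. A finite net makes them uniformly close to their means off a negligible event. Deleting one term changes them by $O(n^{-3/4})$. Finally, the population loss has its unique minimum at $\theta_*$, with Hessian $\mathcal I\succeq\mu\,\mathrm{Id}$.

**Lemma 2.** Let $\delta_i=\hat\theta_{-i}-\hat\theta$. On $\mathcal G$, we have $\|B\|\le C$ and $\|\delta_i\|+\|B_{-i}-B\|\le Cb_i/n$. Moreover,
$$\hat\theta-\theta_*=-\frac1n\sum_jv(z_j)+O_L(n^{-1}),\qquad\delta_i=\frac{v(z_i)}n+O_L(n^{-3/2}),$$
$$B=\frac{\mathcal I^{-1}}n\sum_jr^\perp(z_j)+O_L(n^{-1}),\qquad B_{-i}-B=-\frac{\mathcal I^{-1}r^\perp(z_i)}n+O_L(n^{-3/2}).$$
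If $A=\hat\theta+\Delta$ and $A_{-i}=\hat\theta_{-i}+\Delta_{-i}$ lie in $\Theta$, then on $\mathcal G$
$$e_i=\Delta_{-i}-\Delta-B\delta_i+O\big(b_i^2/n^2+b_i\|\Delta\|/n\big).\tag{8}$$

*Proof.* Strong convexity on $\Theta_0$ gives $\hat\theta-\theta_*=O_L(n^{-1/2})$ and $\|\delta_i\|\le Cb_i/n$. The crude bounds on $B$ and $B_{-i}-B$ follow from the bounds on $F^{-1}$, $R$ and their derivatives.

Expanding the two score equations gives the formula for $\hat\theta$, together with
$$H(\hat\theta)\delta_i=g(z_i,\hat\theta)/n+O(b_i^2/n^2).\tag{9}$$
This gives the formula for $\delta_i$. By (6) and Taylor's theorem,
$$R(\hat\theta)=R(\theta_*)+\Gamma[\hat\theta-\theta_*]+O_L(n^{-1}),$$
$$R_{-i}(\hat\theta_{-i})-R(\hat\theta)=-r(z_i)/n+\Gamma[\delta_i]+O_L(n^{-3/2}).$$
The matrices $F(\hat\theta)^{-1}$ and $F_{-i}(\hat\theta_{-i})^{-1}$ equal $\mathcal I^{-1}+O_L(n^{-1/2})$ and differ by $O_L(n^{-1})$. Since $R(\hat\theta)=O_L(n^{-1/2})$, both formulas involving $B$ follow.

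Multiplying (9) by $F(\hat\theta)^{-1}$ shows that the AFIF step at $\hat\theta$ is $\delta_i+B\delta_i+O(b_i^2/n^2)$. Evaluating it at $A$ changes it by $O(b_i\|\Delta\|/n)$. This proves (8). ∎

## Appendix B: Proof of Lemma 1

For $i\ne j$, let
$$\kappa_{ij}=r^\perp(z_i)v(z_j)-r^\perp(z_j)v(z_i),$$
so that $U_i-V_i=\sum_{j\ne i}\kappa_{ij}$. The kernel is antisymmetric, is centered in each variable separately, and has norm at most $Cb_ib_j$. Put
$$s_i=F(A)^{-1}g(z_i,A),\qquad s_i^{(j)}=F_{-j}(A_{-j})^{-1}g(z_i,A_{-j}).$$

Antisymmetry gives $\sum_{i\ne j}\langle\kappa_{ij},A\rangle=0$. Also, $\mathbb E[A_{-i}\mid\mathcal D]$ does not depend on $z_i$, and $\mathbb E[s_i^{(j)}\mid\mathcal D]$ does not depend on $z_j$. Hence both have zero expected pairing with $\kappa_{ij}$. Substituting (1) yields the exact identity
$$\sum_i\mathbb E\langle U_i-V_i,e_i\rangle=\frac1{n^2}\sum_{i\ne j}\mathbb E\big\langle\kappa_{ij},\,n(s_i^{(j)}-s_i)\big\rangle.\tag{10}$$

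We have $\|s_i\|,\|s_i^{(j)}\|\le nb_i$, so the complement of $\mathcal G$ contributes negligibly. On $\mathcal G$, we use three facts:

- $A_{-j}-A=s_j/n+e_j$, with $\|s_j\|\le Cb_j$ and $\|e_j\|\le C$.
- The first two derivatives of $\theta\mapsto F(\theta)^{-1}g(z_i,\theta)$ are $O(b_i)$.
- Uniformly on $\Theta$, we have $F_{-j}^{-1}=F^{-1}+\frac1nF^{-1}a(z_j,\cdot)F^{-1}+O(b_j^2/n^2)$.

Taylor expansion at $A$ now gives
$$n(s_i^{(j)}-s_i)=F(A)^{-1}\big(h(z_i,A)s_j+a(z_j,A)s_i-\partial F(A)[s_j]s_i\big)+O\big(b_ib_j(n\|e_j\|+b_j/n)\big).$$
Replace $A$ by $\theta_*$, and replace $F$ and $\partial F$ by their means. This costs at most $Cb_ib_j(\|A-\theta_*\|+O_L(n^{-1/2}))$. With $\Lambda=\mathbb E\,\partial a$, the main term becomes
$$M_{ij}=\mathcal I^{-1}\big(h(z_i)v(z_j)+a(z_j)v(z_i)-\Lambda[v(z_j)]v(z_i)\big).$$
By Cauchy–Schwarz, the remainders contribute to (10) at most the bound in the lemma.

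It remains to compute $\mathbb E\langle\kappa_{ij},M_{ij}\rangle$. Swapping $z_i$ and $z_j$ turns the term $a(z_j)v(z_i)$ into $-a(z_i)v(z_j)$. The first two terms therefore combine to $r(z_i)v(z_j)$.

The kernel is orthogonal to every expression bilinear in $v(z_i)$ and $v(z_j)$. We may thus drop the $\Lambda$ term and replace $r$ by $r^\perp$. This gives
$$\mathbb E\langle\kappa_{ij},M_{ij}\rangle=\mathbb E\langle\kappa_{ij},\mathcal I^{-1}r^\perp(z_i)v(z_j)\rangle=\gamma^2.$$
The sum in (10) has $n(n-1)$ terms, which completes the proof. ∎

## Appendix C: Proofs of Theorem 1 and Corollary 1

**Part (c).** Lemma 2 with $\Delta=0$ gives $n^2\mathcal Ie_i=-V_i+O_L(1)$. Now apply (7). We have $V_i=O_L(\sqrt n)$, and $V_i=0$ almost surely if $\gamma=0$.

**Part (a).** If the limit inferior is infinite, there is nothing to prove. Otherwise pass to a subsequence attaining it. Along this subsequence $n\|e\|_{L^2}\to0$. Consistency and boundedness give $\|A-\theta_*\|_{L^2}\to0$. By Lemma 1, (7) and Cauchy–Schwarz,
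$$\gamma^2-o(1)\le\sqrt{2n(n-1)\gamma^2}\,\sqrt{\mathcal R_n/n^2}\le\gamma\sqrt{2\mathcal R_n}.$$

For attainment, take $A=\hat\theta+\frac12B(\hat\theta-\theta_*)$, with the same formula for retraining. Projection onto $\Theta$ matters only on a negligible event. Here $\Delta=O_L(1/n)$, and
$$\Delta_{-i}-\Delta=\tfrac12B\delta_i+\tfrac12(B_{-i}-B)(\hat\theta_{-i}-\theta_*).$$
Lemma 2 gives $n^2\mathcal Ie_i=\frac12(U_i-V_i)+O_L(1)$. By (7), $\mathcal R_n\to\gamma^2/2$.

**Part (b).** Again assume that $\int\rho\,\mathcal R_n$ is bounded along a subsequence. Let $N_\theta(z)=r^\perp(z)\mathcal I^{-1}$, with all quantities computed at $\theta$. This matrix is $C^1$ in $\theta$, and both it and its derivative are $O(b(z))$. We have
$$U_i\prod_jp_\theta(z_j)=-p_\theta(z_i)N_\theta(z_i)\,\nabla_\theta\prod_{j\ne i}p_\theta(z_j).$$

The function $\mathbb E[e_i\mid\mathcal D]$ does not depend on $\theta$. Integrating by parts in $\theta$ therefore moves the derivative onto $\rho\,p_\theta(z_i)N_\theta(z_i)$. Since $\|\nabla\rho\|\le C_\rho\sqrt\rho$,
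$$\Big|\int\rho\,\mathbb E_\theta\langle U_i,e_i\rangle\Big|\le C\int(\rho+\|\nabla\rho\|)\,\mathbb E_\theta[b_i^2\|e_i\|]\le C_\rho\Big(\int\rho\,\mathbb E_\theta\|e_i\|^2\Big)^{1/2}.$$
The sum over $i$ is $O(n^{-1/2})$.

Now integrate Lemma 1 against $\rho$. Its right side tends to zero, by the risk bound and bounded convergence. Hence
$$\int\rho\gamma^2-o(1)\le\Big|\sum_i\int\rho\,\mathbb E_\theta\langle V_i,e_i\rangle\Big|\le\Big(\int\rho\gamma^2\Big)^{1/2}\Big(\int\rho\,\mathcal R_n\Big)^{1/2}.$$

**Corollary 1.** The lower bounds use the definition of retraining only in the two conditional expectations before (10). Each depends only on the marginal law of one retrained model given $\mathcal D$. ∎

## Appendix D: Proofs of Theorem 2 and Corollary 2

### D.1 The Upper Bound

Work on $\mathcal G$, and set $Y=1+\sqrt n\|B\|$. By Lemma 2, $Y=O_L(1)$. Note that $Y$ does not depend on the seed.

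In (2), each term with $k<L$ is $O(\tau_k^2)$. The last term is $O((\|B\|+\tau_L)\tau_L)$. Since $\|B_{-i}-B\|\le Cn^{-3/4}$, we get
$$\|\Delta\|+\|\Delta_{-i}\|\le CY/n.$$
This proves the first claim. Because $Y\le C\sqrt n$, no projection is needed for large $n$.

Let $K$ be the highest level at which the roundings of $(\hat\theta,B)$ and $(\hat\theta_{-i},B_{-i})$ differ. Set $K=-1$ if there is none. A uniformly shifted grid of mesh $\tau$ separates two numbers at distance $s$ with probability at most $s/\tau$. Summing over coordinates and levels gives
$$\mathbb P(K\ge k\mid\mathcal D)\le Cb_i2^{-k}\qquad(0\le k\le L).\tag{11}$$

Suppose $K<L$. The levels $k\le K$ contribute $O(4^K/n^2)$ to $\Delta_{-i}-\Delta$. The remaining levels telescope to
$$[B]_{K+1}\delta_i=B\delta_i+O(2^Kb_i/n^2).$$
If $K=L$, use instead $\|\Delta_{-i}-\Delta-B\delta_i\|\le CY/n$. In both cases, (8) gives
$$n^2\|e_i\|\le C\big(4^K+b_i^2+b_iY+nY\,\mathbf 1\{K=L\}\big).\tag{12}$$

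For $t\le n$, inequality (11) bounds both $\mathbb P(4^K>ct)$ and $\mathbb P(K=L)$ by $Ct^{-1/2}$. Markov's inequality handles $b_i^2+b_iY$. This proves the tail bound, and integrating it proves the truncated-mean bound.

### D.2 The Lower Bound

**Step 1: two directions that do not commute.** Write $P=P_{\theta_*}$. For centered $\varphi,\psi\in L^2(P)$, define
$$\Omega(\varphi,\psi)=\mathbb E[\varphi r^\perp]\,\mathbb E[\psi v]-\mathbb E[\psi r^\perp]\,\mathbb E[\varphi v].$$
Since $\gamma>0$, some entry $\varphi=r^\perp_{kl}$ is nonzero. With $\psi=g_l$, the $k$th coordinate of $\Omega$ is $\mathbb E\varphi^2>0$.

Let $S=\{b\le b_0\}$. Replace $\varphi$ by $(\varphi-\mathbb E[\varphi\mid S])\mathbf 1_S$, and do the same for $\psi$. By $L^2$ continuity, $\Omega$ remains nonzero for a large fixed $b_0$. Rescale so that $|\varphi|,|\psi|\le1$, and define probability measures
$$Q_0=P(\cdot\mid S),\qquad dQ_1=(1+\varphi)\,dQ_0,\qquad dQ_2=(1+\psi)\,dQ_0.$$
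Then $P=\sum_{s=0}^3\pi_sQ_s$ for some probability measure $Q_3$, where $\pi_0=\pi_1=\pi_2=P(S)/5$.

**Step 2: a cycle of typical datasets.** Generate $\mathcal D$ by giving each position an independent color $s$ with probability $\pi_s$, then drawing its point from $Q_s$. Let $N$ be the vector of color counts. The event $\mathcal E=\{\|N-n\pi\|\le5\sqrt n\}$ has probability at least $24/25$.

Fix an integer $1\le m\le\sqrt n$. On $\mathcal E$, choose a uniform ordered list of $2m$ distinct positions of color 0. Make $4m$ replacements in four phases:

1. Replace the first $m$ listed points by fresh draws from $Q_1$, with color 1.
2. Replace the other $m$ by fresh draws from $Q_2$, with color 2.
3. Undo phase 1 in reverse order.
4. Undo phase 2 in reverse order.

This produces datasets $\mathcal D_0,\dots,\mathcal D_{4m}=\mathcal D_0$. Step $k$ replaces $z_k^-$ by $z_k^+$ at position $i_k$. Use one seed throughout, and put
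$$\varepsilon_k=\|e_{i_k}(\mathcal D_{k-1})\|+\|e_{i_k}(\mathcal D_k)\|,\qquad\Sigma=\sum_k\varepsilon_k.$$
We claim that
$$\mathbb E\big[\mathbf 1_{\mathcal E}\min(n^2\varepsilon_k,m^2)\big]\le C\,\mathbb E\min(n^2\|e\|,m^2).\tag{13}$$

Let $\mathcal D'$ be $\mathcal D_{k-1}$ or $\mathcal D_k$, and condition on $N$. The counts $N'$ of $\mathcal D'$ are a fixed translate of $N$, and position $i_k$ has a fixed color $s$. By permutation symmetry, the coloring and the marked position are uniform subject to these constraints. Given them, the points are independent with the laws of their colors.

Thus $(\mathcal D',i_k)$ has the law of $(\mathcal D,\iota)$ conditioned on counts $N'$ and on $\iota$ having color $s$. That event has probability $\mathrm{Mult}(N')N'_s/n$, where $\mathrm{Mult}$ is the multinomial mass function.

The counts $N'$ arise from $N$ by at most $2\sqrt n$ recolorings. Each multiplies $\mathrm{Mult}$ by $1+O(n^{-1/2})$, because all counts stay within $O(\sqrt n)$ of their means. The conditioning event therefore has probability at least $c\,\mathrm{Mult}(N)$. Summing over $N$ proves (13).

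**Step 3: the constraint imposed by closing the cycle.** By consistency and (6), we can choose $\eta=\eta_n\to0$, with $\eta\ge n^{-1/2}$, so that the following event $\mathcal H$ has probability tending to one. The dataset $\mathcal D_0$ satisfies $\mathcal G$, and
$$\|A-\theta_*\|+\|F(\theta_*)-\mathcal I\|+\|\partial R(\theta_*)-\Gamma\|\le\eta.$$

Work on $\mathcal E\cap\mathcal H$, and suppose $\Sigma\le m^2/n^2$. Every moved point lies in $S$. At any fixed parameter, all the empirical averages and their derivatives therefore vary by $O(m/n)$ along the cycle. In particular, the inverse Fisher matrices stay bounded.

Let $\theta_k=A(\mathcal D_k)$ and $u_k=\theta_k-\theta_{k-1}$. Let $F_k,H_k,R_k,G_k$ be the averages of $a,h,r,g$ over $\mathcal D_k$ at $\theta_k$. The retrained model $A_{-i_k}$ is the same for $\mathcal D_{k-1}$ and $\mathcal D_k$. Subtracting the two instances of (1) gives
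$$u_k=\tfrac1n\big(F_{k-1}^{-1}g(z_k^-,\theta_{k-1})-F_k^{-1}g(z_k^+,\theta_k)\big)+O(\varepsilon_k).$$
Since $\varepsilon_k\le1/n$, both $u_k$ and $F_k-F_{k-1}$ are $O(1/n)$. Therefore
$$F_{k-1}u_k=-\tfrac1n\big(g(z_k^+,\theta_{k-1})-g(z_k^-,\theta_{k-1})\big)+O(\varepsilon_k+n^{-2}).\tag{14}$$

Taylor's theorem and (14) now give
$$G_k-G_{k-1}=(H_{k-1}-F_{k-1})u_k+O(\varepsilon_k+n^{-2}).$$
Both $G_k$ and $\theta_k$ return to their initial values. Summing around the cycle yields
$$\sum_k(R_{k-1}-R_0)u_k=O(\Sigma+m/n^2).\tag{15}$$

Define the bounded increments
$$\alpha_k=r^\perp(z_k^+)-r^\perp(z_k^-),\qquad\beta_k=v(z_k^+)-v(z_k^-).$$
Every $\theta_k$ is within $C\eta$ of $\theta_*$. Hence (14) and Taylor's theorem give
$$u_k=-\beta_k/n+O(\eta/n+\varepsilon_k),$$
$$R_k-R_{k-1}=\frac{r(z_k^+)-r(z_k^-)}n+\Gamma[u_k]+O(\eta/n)=\frac{\alpha_k}n+O(\eta/n+\varepsilon_k).$$
Substitute these into (15), using $\Sigma\le\eta m/n$. We obtain
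$$\Big\|\sum_{j<k}\alpha_j\beta_k\Big\|\le C(n^2\Sigma+m+\eta m^2).\tag{16}$$

**Step 4: evaluating the sum.** Let $\alpha^{(s)}$ and $\beta^{(s)}$ be the sums of the increments in phase $s$. Pairs $j<k$ from different phases contribute
$$\alpha^{(1)}\beta^{(2)}-\alpha^{(2)}\beta^{(1)}-\alpha^{(1)}\beta^{(1)}-\alpha^{(2)}\beta^{(2)}.$$
Pairs within phase 1 or within phase 3 contribute $\alpha^{(1)}\beta^{(1)}+O(m)$, since reversing the order supplies each off-diagonal product exactly once. Phases 2 and 4 behave in the same way. Thus
$$\sum_{j<k}\alpha_j\beta_k=\alpha^{(1)}\beta^{(2)}-\alpha^{(2)}\beta^{(1)}+O(m).$$

Given $\mathcal E$, the increments within each of the first two phases are i.i.d., with laws that do not depend on $n$. By the law of large numbers, the last display divided by $m^2$ tends in probability to $\Omega/P(S)^2\ne0$ as $m\to\infty$.

Together with (16), this gives constants $m_0$ and $c_1\in(0,1)$ with the following property. For large $n$ and all $m_0\le m\le\sqrt n$,
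$$\mathbb P(\mathcal E\text{ and }n^2\Sigma\ge c_1m^2)\ge\tfrac12.$$
The case $\Sigma>m^2/n^2$, excluded in Step 3, already satisfies $n^2\Sigma\ge c_1m^2$.

Since $\min(n^2\Sigma,m^2)\le\sum_k\min(n^2\varepsilon_k,m^2)$, inequality (13) yields
$$\tfrac12c_1m^2\le4Cm\,\mathbb E\min(n^2\|e\|,m^2).$$
For $t\ge m_0^2$, take $m=\lfloor\sqrt t\rfloor$. For smaller $t$, use $\min(X,t)\ge(t/m_0^2)\min(X,m_0^2)$. ∎

### D.3 Proof of Corollary 2

Let $X=n^2\|e\|$. For the rounded estimator and $p<1$, inequalities (11) and (12) give
$$\mathbb EX^p\le C\Big(\sum_{k=0}^L2^{(2p-1)k}+n^{p-1/2}\Big).$$
This proves the first three upper bounds. Theorem 1(c) proves the fourth.

For $p\le1$, we have $X^p\ge t^{p-1}\min(X,t)$. Apply Theorem 2(b) with $t=1$ if $p<1/2$, and with $t=n$ if $1/2<p\le1$. For $p>1$, use $\|X\|_{L^p}\ge\mathbb EX$.

For $p=1/2$, summing two geometric series gives
$$\sum_{k=0}^L2^{-k}\min(X,4^k)\le4\sqrt X.$$
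Each summand has expectation at least $c$, so $\mathbb E\sqrt X\ge c\log n$. ∎

## Appendix E: Proof of Theorem 3

Let $J$ have rows $\nabla f_i^\top$, and put $T=\operatorname{diag}(l_i'/n)$ and $M=\operatorname{diag}(w_il_i''/n)$. Near the base point, $T$ is invertible. The matrix $\lambda\,\mathrm{Id}+MJJ^\top$ is also invertible, because a product of two positive semidefinite matrices has nonnegative eigenvalues.

For a $C^1$ map $\theta(w)$, define
$$\xi_i=-w_i\,l_i'(f_i(\theta))/(n\lambda).\tag{17}$$
Differentiation gives $\lambda D\xi=-T-MJ\,D\theta$. Equation (3) reads $(J^\top MJ+\lambda\,\mathrm{Id})D\theta=-J^\top T$. It is therefore equivalent to
$$D\theta=J^\top D\xi.\tag{18}$$

If (18) holds, then $(\lambda\,\mathrm{Id}+MJJ^\top)D\xi=-T$. Hence $\xi$ is locally invertible, and $\sigma=\theta\circ\xi^{-1}$ solves (4).

Conversely, let $\sigma$ solve (4). Define $w(\xi)$ by (17) with $\theta=\sigma(\xi)$. Then $w(\xi^\circ)=\mathbf 1$ and $T\,Dw=-(\lambda\,\mathrm{Id}+MJJ^\top)$. Hence $w$ is locally invertible, and $\theta=\sigma\circ w^{-1}$ satisfies (18).

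A solution of (4) is $C^2$, and equality of its mixed partial derivatives gives (5) at $\theta^\circ$. If (5) holds near $\theta^\circ$, the flows of the fields $\nabla f_i$ commute. Composing them for times $\xi_i-\xi_i^\circ$ solves (4).

Finally, $(f_i\circ\sigma)_i$ has the symmetric positive semidefinite Jacobian $JJ^\top$. On a ball it is therefore the gradient of a convex function $\Phi$. The fitted values $u=\nabla\Phi(\xi)$ satisfy $\xi\in\partial\Phi^*(u)$. By (17), this is the optimality condition for the stated convex problem. ∎
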